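# SPECTRAL GAPS AND AUTOREGRESSIVE SEQUENCES

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Rosenblatt [20] based his theory of density estimates for a stationary Markov sequence on a condition that he called $G_2$. Let $T$ be the transition operator, and let $|T^n|_p$ be the norm of $T^n$ on the functions of mean zero in $L^p$ of the stationary law. The condition asks that $|T^n|_2<1$ for some $n$. It is now usually called $\rho$-mixing, or an $L^2$ spectral gap. In the discussion of that paper, Woodroofe [21] tried to verify $G_2$ for the sequence $X_k=\beta X_{k-1}+Y_k$. He found an innovation law with a logarithmic tail for which it fails, and asked how general the condition is.

We answer this question for the autoregressive sequences

$$X_k=m(X_{k-1})+Y_k \tag{1}$$

in $R^d$, where $m$ is a contraction, linear or not, and the innovation law has a logarithmic moment and is not singular. The answer depends on one number $\Lambda\in[0,1]$, which is read off from $m$ and the stationary law. It measures how much less mass $m^n(X_0)$ puts near a remote point than $X_0$ does. Theorem 1 shows that $G_2$ holds if and only if $\Lambda<1$. When the innovations have a density, the essential spectral radius of $T$ on $L^p$, $1<p<\infty$, is exactly $\Lambda^{1/p}$. If also $m(x)=Ax$, and $A$ has spectral radius $\rho$, then

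$$\lim_{n\to\infty}|T^n|_p^{1/n}=\max(\rho,\Lambda^{1/p}). \tag{2}$$

In Theorems 2 and 3 we compute $\Lambda$ for invertible $A$ and innovation densities with monotone tails (radially monotone if $d>1$). For Woodroofe's sequence with such a density, taken symmetric for the moment, $G_2$ holds if and only if $P(|Y|>ut)\le\frac12P(|Y|>t)$ for some $u$ and all large $t$. It therefore holds for the Cauchy law, but it can fail for smooth unimodal densities whose tails are lighter than Gaussian. In several dimensions the matrix matters too. For multivariate Student innovations with $q$ degrees of freedom, and $A$ invertible with $\rho<1$, the condition holds if and only if

$$\rho^{\,d+q}<|\det A|. \tag{3}$$

Finally, if the innovations have a moment of some positive order, $\Lambda<1$ is necessary and sufficient for the central limit theorem to hold, with norming $\sqrt n$, for every square integrable function of $X_k$ (Theorem 4).

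## 2 REMARKS ON THE KNOWN CASES

For the scalar Gaussian autoregression, Mehler's formula gives $|T^n|_2=|\beta|^n$. For symmetric stable innovations of index $\alpha$, a result of Bryc, Dembo and Kagan [5] gives $|T^n|_2=|\beta|^{n\alpha/2}$. Kulik [14] has sufficient conditions for a spectral gap of Ornstein–Uhlenbeck processes with jumps. Klartag and Ordentlich [12] bound the maximal correlation under added Gaussian noise by means of the Poincaré constant.

Convergence in total variation is much better understood [2], as are rates in weighted supremum norms [8, 22]. For reversible sequences, geometric convergence in total variation implies $G_2$ [19]. Autoregressions are seldom reversible, however, and in general the implication is false [4, 9, 13].

We shall use the essential spectral radius

$$e_p=\lim_{n\to\infty}\Big(\inf_{S\ \mathrm{compact}}\|T^n-S\|_p\Big)^{1/n}. \tag{4}$$

Outside the disc $|z|\le e_p$, the spectrum of $T$ on $L^p$ consists of isolated eigenvalues of finite algebraic multiplicity [18]. Wu [22] and Gong and Wu [6] relate this radius, and the existence of a gap, to the action of $T^n$ on functions concentrated on small sets. We use that idea. The new step is to show that for (1) it is enough to test indicators of balls of one fixed size, and that nothing is lost in the rate. The criterion is similar in spirit to Muckenhoupt's for the weighted Hardy inequality [17]. We know of no earlier criterion of this kind for (1).

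## 3 THE AUTOREGRESSIVE ASSUMPTION

Let $\{X_k\}$ be a stationary solution of (1) with marginal law $\mu$. The $Y_k$ are independent and identically distributed, and $Y_k$ is independent of $\{X_j,\ j<k\}$. We write $X$ and $Y$ for generic terms. It is assumed throughout that $m$ is a Borel map and that, for some norm on $R^d$,

$$|m(x)-m(y)|\le b|x-y|+c,\qquad E\log^+|Y|<\infty, \tag{5}$$

with $0<b<1$ and $c\ge0$. Allowing $c>0$ takes in discontinuous maps, as in threshold models. If $m(x)=Ax$ with spectral radius $\rho<1$, a suitable norm gives (5) with $c=0$ and any $b\in(\rho,1)$. In that case put $Z_k=\sum_{j=0}^{k-1}A^jY_j$.

The sequence will be called *nonsingular* if one of the following holds.

(a) $c=0$, and the law of $Y$ has a nonzero absolutely continuous part.

(b) The absolutely continuous part of the law of $Y$ has an almost everywhere positive density.

(c) $m(x)=Ax$, and for some $k$ the law of $Z_k$ has a nonzero absolutely continuous part.

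It will be called *absolutely continuous* if, in addition, the law in question has no singular part. Case (c), with $k=d$, includes the state vector of a scalar autoregression of order $d$ with nonsingular innovations.

Let $X_k^x$ be the sequence generated from $X_0=x$ by $Y_1,Y_2,\ldots$, so that $T^kg(x)=Eg(X_k^x)$. Let $m^k$ be the $k$th iterate of $m$, and put $c_1=c/(1-b)$. By induction,

$$|X_k^x-X_k^y|\le b^k|x-y|+c_1,\qquad |X_k^x-m^k(x)|\le\sum_{i=1}^kb^{k-i}|Y_i|+c_1. \tag{6}$$

The series $\sum_{j\ge0}b^j|Y_j|$ converges almost surely. Fix $R_0$ such that its sum is at most $R_0-c_1$ with probability at least $\frac12$. Let $B(x,r)$ denote the open ball. If $R\ge R_0+1$, then

$$T^n1_{B(x,R)}(y)\ge\tfrac12\quad\text{whenever}\quad m^n(y)\in B(x,1), \tag{7}$$

and so, by stationarity,

$$P(m^n(X)\in B(x,1))\le2P(X\in B(x,R)). \tag{8}$$

With the convention $0/0=0$, define

$$\lambda_n(R)=\limsup_{|x|\to\infty}\frac{P(m^n(X)\in B(x,1))}{P(X\in B(x,R))}, \tag{9}$$

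$$\Lambda=\inf_{R>0}\ \limsup_{n\to\infty}\lambda_n(R)^{1/n}. \tag{10}$$

Since $\lambda_n(R)$ is nonincreasing in $R$, we always take $R\ge R_0+1$. By (8), $\Lambda\le1$. A ball in one norm is covered by a bounded number of unit balls in another, so $\Lambda$ does not depend on the norm.

One half of the criterion needs no smoothness. Let $1<p<\infty$ and suppose $\lambda_n(R)>0$. Choose $x_i\to\infty$ along which the ratio in (9) tends to $\lambda_n(R)$. Let $g_i$ be the indicator of $B(x_i,R)$, normalized in $L^p(\mu)$. Then $g_i\to0$ weakly, while (7) gives $\liminf\|T^ng_i\|_p\ge\frac12\lambda_n(R)^{1/p}$. This number is therefore a lower bound for $|T^n|_p$, and for $\|T^n-S\|_p$ whenever $S$ is compact. Hence

$$e_p\ge\Lambda^{1/p},\qquad\lim_{n\to\infty}|T^n|_p^{1/n}\ge\Lambda^{1/p}. \tag{11}$$

The limit exists because $|T^n|_p$ is submultiplicative.

## 4 ESTIMATES FOR THE TRANSITION OPERATOR

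In this section (a) or (b) is assumed. Let $\phi$ be the density of the absolutely continuous part of the law of $Y$, and let $\omega<1$ be the mass of the singular part. Fix $1<p<\infty$, with conjugate exponent $p'$. Functions are nonnegative and Borel, and inequalities between them hold at every point. The letter $C$ denotes constants that may change from line to line.

**Lemma 1.** *Given $r>0$ and $\eta\in(\omega,1)$, there is a $C$ such that*

$$T^lg(x)\le Cl\,T^lg(x')+C\eta^{l/p'}\{T^l(g^p)(x)\}^{1/p} \tag{12}$$

*for all $g\ge0$, all $l\ge1$ and all $|x-x'|\le r$.*

We alter one innovation so that two paths meet. This is a discrete form of coupling by change of measure [1]. Take $\phi=0$ on a Lebesgue null set that carries the singular part. Given $\delta>0$, call $y$ *good for* $u$ if $\phi(y)>0$ and $\phi(y+u)\ge\delta\phi(y)$. For $\psi\ge0$,

$$E[\psi(Y+u);\ Y\text{ good for }u]\le\delta^{-1}\int\psi(y+u)\phi(y+u)\,dy\le\delta^{-1}E\psi(Y). \tag{13}$$

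The probability that $Y$ is not good for $u$ is at most $\omega+2w_\delta(u)$, where

$$w_\delta(u)=\int\Big(\phi(y)-\frac{\phi(y+u)}{2\delta}\Big)^+dy.$$

The function $w_\delta$ is continuous, and $w_{1/2}(0)=0$. In case (b) it decreases to zero as $\delta\downarrow0$, uniformly on bounded sets by Dini's theorem.

Put $u_k=m(X^x_{k-1})-m(X^{x'}_{k-1})$. This is a function of $Y_1,\ldots,Y_{k-1}$, and $|u_k|\le b^kr+c_1$. Let $F_k$ be the event that $Y_k$ is good for $u_k$. In either case (a) or case (b) there are $\delta$ and $k_0$, not depending on $x,x'$, such that

$$P(F_k^c\mid Y_1,\ldots,Y_{k-1})\le\eta\qquad(k>k_0).$$

So the probability that none of $F_1,\ldots,F_l$ occurs is at most $\eta^{l-k_0}$. By Hölder's inequality, this event contributes at most the second term of (12).

Next, $X_k^x=m(X_{k-1}^{x'})+u_k+Y_k$. Condition on $Y_1,\ldots,Y_{k-1}$ and apply (13) with $\psi(y)=T^{l-k}g(m(X^{x'}_{k-1})+y)$. This gives

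$$E[g(X_l^x);F_k]\le\delta^{-1}T^lg(x').$$

Summation over $k\le l$ yields the first term of (12), and the lemma is proved.

Call a sequence $g_i\ge0$ *thin* if it is bounded in $L^p(\mu)$ and $\|g_i\|_1\to0$. Its *size* is $\limsup\|g_i\|_p$. The operator $T$ takes thin sequences to thin sequences. Let $\tau_p(k)$ be the supremum of the size of $\{T^kg_i\}$ over thin sequences of size at most one.

Fix a maximal set $\{x_j\}$ of points at mutual distances at least $1$. The balls $B(x_j,1)$ cover $R^d$. No point belongs to more than a fixed number $K=K(R)$ of the balls $B(x_j,R)$.

**Lemma 2.** *Let $n\ge1$, $\theta>(K\lambda_n(R))^{1/p}$ and $\eta\in(\omega,1)$. There is a $C$ such that, for all $N,l\ge1$,*

$$\tau_p(nN+l)\le Cl\,\theta^N+C\eta^{l/p'}. \tag{14}$$

Define

$$D_rg(x)=\inf\{g(y):y\in B(x,r)\}.$$

This function is upper semicontinuous, and hence Borel. Let $a_j$ be the infimum of $g$ on $B(x_j,R)$. Then $D_{R+1}g\le a_j$ on $B(x_j,1)$, so that

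$$\|(D_{R+1}g)\circ m^n\|_p^p\le\sum_ja_j^p\,P(m^n(X)\in B(x_j,1)). \tag{15}$$

By (8), the sum is at most $2K\|g\|_p^p$. The same bound holds with $1$ in place of $p$. Thus $g\mapsto(D_{R+1}g)\circ m^n$ preserves thinness.

Given $\epsilon>0$, the $j$th term of (15) is at most $(\lambda_n(R)+\epsilon)\int_{B(x_j,R)}g^p\,d\mu$, apart from a finite set of $j$ that does not depend on $g$. An exceptional term vanishes, by (8), if $\mu(B(x_j,R))=0$. Otherwise it tends to zero along a thin sequence, because $a_j\le\|g\|_1/\mu(B(x_j,R))$. So the map multiplies the size of a thin sequence by at most $(K\lambda_n(R))^{1/p}$.

Choose $L$ so large that the event $J=\{\max_{1\le k\le n}|Y_k|>L\}$ satisfies $P(J)^{1/p'}\le\theta-(K\lambda_n(R))^{1/p}$. Introduce the nonlinear operator

$$Qg(y)=D_{R+1}g(m^n(y))+E[g(X_n^y);J]. \tag{16}$$

The last term is at most $T^ng(y)$, and also at most $P(J)^{1/p'}\{T^n(g^p)(y)\}^{1/p}$. It follows that $Q$ preserves thinness and multiplies size by at most $\theta$.

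Now take $r$ so large that

$$br+2c_1+L/(1-b)+R+1\le r.$$

We claim that

$$T^nD_rg\le D_rQg. \tag{17}$$

Let $|x-y|<r$. By (6), $|X_n^x-X_n^y|<r$, and so $D_rg(X_n^x)\le g(X_n^y)$. We use this bound on $J$. Off $J$, (6) gives $|X_n^x-m^n(y)|\le r-R-1$. The ball $B(X_n^x,r)$ then contains $B(m^n(y),R+1)$, and so $D_rg(X_n^x)\le D_{R+1}g(m^n(y))$. Taking expectations gives $T^nD_rg(x)\le Qg(y)$. The infimum over $y$ is (17).

The same radius appears on both sides of (17), so it can be iterated without loss:

$$T^{nN}D_rg\le D_rQ^Ng\le Q^Ng.$$

Lemma 1 is needed only once, to introduce $D_r$. Take the infimum over $x'$ in (12) and apply $T^{nN}$. The result is

$$\|T^{nN+l}g\|_p\le Cl\,\|Q^NT^lg\|_p+C\eta^{l/p'}\|g\|_p.$$

Along a thin sequence this gives (14), and the lemma is proved.

## 5 ASYMPTOTIC BEHAVIOR OF THE POWERS OF THE OPERATOR

We continue to assume (a) or (b). The following elementary fact will be used twice. An operator of norm at most $2$ on $L^1$, and at most $\epsilon$ from $L^\infty$ to $L^1$, has norm at most $3\epsilon^{1/p'}$ from $L^p$ to $L^1$. To see this, split a function of unit norm at the level $\epsilon^{-1/p}$.

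Apply (12) to indicators. It shows that for every $x,x'$ the laws of $X_l^x$ and $X_l^{x'}$ are not mutually singular when $l$ is large. By the form of Doob's theorem in [15], a Markov kernel with this property and an invariant probability $\mu$ has transition laws that converge to $\mu$ in total variation from $\mu$-almost every starting point. Writing $E$ also for the operator $g\mapsto\int g\,d\mu$, we obtain

$$\|T^j-E\|_{L^2\to L^1}\to0\quad\text{as}\quad j\to\infty. \tag{18}$$

Suppose that $\lambda_n(R)\to0$ for some $R$. For a large $n$, Lemma 2 applies with $p=2$ and $\theta<1$. Choosing first $l$ and then $N$, we find a $k$ with $\tau_2(k)<1$. If $G_2$ failed, there would be functions $g_j$ of mean zero and unit norm with $\|T^{k+j}g_j\|_2\to1$. By (18) the sequence $|T^jg_j|$ would be thin, of size at most one. This contradicts $\tau_2(k)<1$, so $G_2$ holds. Conversely, $G_2$ implies $\Lambda<1$ by (11), and this implies $\lambda_n(R)\to0$ for some $R$.

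Now let $\omega=0$. The pair $(X_0,X_1)$ has a Lebesgue density, and therefore a density $\kappa$ with respect to $\mu\times\mu$. Let $\Pi_i$ be the conditional expectations onto an increasing sequence of finite fields that generate the Borel sets. By martingale convergence,

$$\|T(I-\Pi_i)\|_{L^\infty\to L^1}\le\|\kappa-(I\otimes\Pi_i)\kappa\|_1\to0.$$

So if $\|g_i\|_p\le1$, the sequence $|T(I-\Pi_i)g_i|$ is thin, of size at most $2$. Since $\Pi_i$ has finite rank,

$$\inf_{S\ \mathrm{compact}}\|T^{k+1}-S\|_p\le\limsup_{i\to\infty}\|T^{k+1}(I-\Pi_i)\|_p\le2\tau_p(k). \tag{19}$$

In Lemma 2 we may now take $\eta^{1/p'}\le\theta$ and $l=N$. This gives $\tau_p((n+1)N)\le CN\theta^N$. By (4) and (19),

$$e_p\le(K\lambda_n(R))^{1/(p(n+1))}.$$

Let $n\to\infty$ and take the infimum over $R$. Together with (11), this proves $e_p=\Lambda^{1/p}$.

In case (c), the sequence $\{X_{kj}\}_j$ falls under (a), with matrix $A^k$ and innovation $Z_k$. Its quantities (9) are the $\lambda_{kn}(R)$, so its constant (10) is at most $\Lambda^k$. Thus $\lambda_n(R)\to0$ again implies $G_2$, and $e_p^k\le\Lambda^{k/p}$ if $Z_k$ has a density. As (11) required no smoothness, both conclusions hold in case (c) as well.

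It remains to consider the isolated eigenvalues. Let the sequence be absolutely continuous with $c=0$, and let $T$ act on the complex functions of mean zero in $L^p$. Take $t>\max(b,e_p)$ such that the circle $|z|=t$ misses the spectrum. Let $\Pi$ be the spectral projection for $|z|>t$. It has finite rank, and $\|T^n(I-\Pi)\|_p=o(t^n)$.

If $g$ is bounded, Lipschitz and of mean zero, (6) gives $|T^ng(x)-T^ng(y)|\le Cb^n|x-y|$. Put $v_n=t^{-n}T^n\Pi g$, and let $X'$ be an independent copy of $X$. Then $v_n(X)-v_n(X')\to0$ in probability. The linear map $v\mapsto v(X)-v(X')$ is injective on the finite dimensional range of $\Pi$, so $v_n\to0$. All eigenvalues of $T/t$ on that range exceed one in modulus, and hence $\Pi g=0$. Such $g$ are dense, so $\Pi=0$. We conclude that

$$\lim_{n\to\infty}|T^n|_p^{1/n}\le\max(b,\Lambda^{1/p}).$$

If $m(x)=Ax$, then $b$ may be taken as close to $\rho$ as we please. To prove (2) we need only exclude the possibility that $|T^n|_p=O(t^n)$ with $t<\rho$. Let $\xi\ne0$ be a complex linear form with $\xi(Ax)=a\xi(x)$ and $|a|=\rho$. Let $g$ be the indicator of $\{|\xi|>M\}$. For large $M$ we have $Eg\le\frac14$, and by (6), $T^ng\ge\frac34$ on the set $\{|\xi|>2M\rho^{-n}\}$. Thus

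$$P(|\xi(X)|>2M\rho^{-n})\le2^p\|T^ng-Eg\|_p^p=O(t^{np}),$$

which implies $\xi\in L^p(\mu)$. Then $\xi-E\xi$ is an eigenfunction of $T$ with eigenvalue $a$. It is not zero, since $\mu$ has a density. This contradicts $t<\rho$, and we have proved the following result.

**Theorem 1.** *Let $\{X_k\}$ be a stationary autoregressive sequence (1) that satisfies (5) and is nonsingular. The following are equivalent:*

(i) *the condition $G_2$ holds;*

(ii) *$\lambda_n(R)\to0$ as $n\to\infty$, for some $R$;*

(iii) *$\Lambda<1$.*

*If the sequence is absolutely continuous and $1<p<\infty$, the essential spectral radius of $T$ on $L^p(\mu)$ is $\Lambda^{1/p}$. If in addition $c=0$, then*

$$\Lambda^{1/p}\le\lim_{n\to\infty}|T^n|_p^{1/n}\le\max(b,\Lambda^{1/p}),$$

*and for $m(x)=Ax$ this limit equals $\max(\rho,\Lambda^{1/p})$.*

Singular innovations are not covered, and for them the criterion can fail. If $\beta=\frac12$ and $Y=\pm1$ with equal probabilities, then $X$ is bounded and $\Lambda=0$. Yet $X_0$ is almost surely a function of $X_n$.

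## 6 THE CRITERION IN TERMS OF THE INNOVATIONS

In this section $m(x)=Ax$ with $\rho<1$, so that $X$ has the law of $\sum_{j\ge0}A^jY_j$. We first show that an upper bound for $\Lambda$ can be obtained by examining one innovation at a time.

**Lemma 3.** *Let $0<\theta<1$. Suppose that there are $k,n_0,M,R,C$ such that*

$$P(A^nY\in B(x,1))\le C\theta^nP(Z_k\in B(x,R))\qquad(n\ge n_0,\ |x|\ge M). \tag{20}$$

*Then $\Lambda\le\theta$.*

The hypothesis does not depend on the norm, so let $\|A\|\le b<1$. We may suppose that $R\ge M+R_0$. Summing (20) over a covering by unit balls as in §4 gives $P(|A^nY|>M+1)\le C\theta^n$.

Fix $n\ge\max(n_0,k)$. For $j\ge n$ put

$$t_j=(M+1)b^{\lfloor(j-n)/2\rfloor},\qquad F_j=\{|A^jY_j|>t_j\}.$$

On $F_j$ we have $|A^{j-\lfloor(j-n)/2\rfloor}Y_j|>M+1$, so $P(F_j)\le C\theta^{(n+j)/2}$. Use this bound for $|y|<M$, where $P(Z_k\in B(y,R))\ge\frac12$, and use (20) for $|y|\ge M$. For every $y$ we get

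$$P(F_j,\ A^jY_j\in B(y,1))\le C\theta^{(n+j)/2}P(Z_k\in B(y,R)).$$

The sum $V=\sum_{j\ge n}A^jY_j$ has the law of $A^nX$. If $V\in B(x,1)$ and $|x|>1+\sum t_j$, some $F_j$ occurs. Conditioning on $V-A^jY_j$ gives

$$P(V\in B(x,1))\le C\sum_{j\ge n}\theta^{(n+j)/2}P(Z_k+V-A^jY_j\in B(x,R)).$$

The terms of the series for $X$ that are missing from $Z_k+V-A^jY_j$ are independent of it. Their sum has norm at most $R_0$ with probability at least $\frac12$. Each probability on the right is therefore at most $2P(X\in B(x,R+R_0))$. Hence $\lambda_n(R+R_0)\le C\theta^n$, which proves the lemma.

The *index* of a tail function $H$ is the supremum $q\in[0,\infty]$ of those $s\ge0$ for which there are $C$ and $t_1$ with

$$H(ut)\le Cu^{-s}H(t)\qquad(u\ge1,\ t\ge t_1). \tag{21}$$

Apart from sign, this is the upper Matuszewska index [3]. A tail that varies regularly with exponent $-q$ has index $q$. The index is positive if and only if $H(ut)\le\frac12H(t)$ for some $u$ and all large $t$.

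Let $A$ be invertible. Suppose that $Y$ has a density $\phi$ such that, for some norm and some nonincreasing function $h$,

$$C^{-1}h(|y|)\le\phi(y)\le Ch(|y|)\quad\text{for large }|y|. \tag{22}$$

We work in this norm and put $a_n=\|A^n\|$. Then $a_n\ge\rho^n$ and $a_n^{1/n}\to\rho$. Let $q$ be the index of $H(t)=P(|Y|>t)$.

For $s>0$, (21) is equivalent to a bound

$$h(ut)\le Cu^{-d-s}h(t)\qquad(u\ge1,\ t\ge t_2). \tag{23}$$

Indeed, (23) gives (21) on integration. Conversely, (21) gives $H(t)\le2P(t<|Y|\le u_0t)\le Ct^dh(t)$ for a suitable $u_0$, while monotonicity gives $t^dh(t)\le CH(t/2)$. These two bounds and (21) yield (23) for $u\ge2$. The range $1\le u\le2$ follows from monotonicity.

Suppose first that $\rho^{d+q}<|\det A|$. Since $|\det A|\le\rho^d$, we have $q>0$. Let $0<s<q$ and $a_n\le1$. For large $|x|$, uniformly in $n$,

$$P(A^nY\in B(x,1))\le\frac{C\,h((|x|-1)/a_n)}{|\det A|^n}\le\frac{Ca_n^{d+s}}{|\det A|^n}\,h(|x|-1)\le\frac{Ca_n^{d+s}}{|\det A|^n}\,P(Y\in B(x,3)).$$

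Apply Lemma 3 and let $s\uparrow q$. This gives $\Lambda\le\rho^{d+q}/|\det A|$.

For the opposite inequality, suppose that $\Lambda<\theta<1$. There are $R$ and $C$ such that, for each $n$,

$$P(A^nX\in B(x,1))\le C\theta^nP(X\in B(x,R))\quad\text{for all large }|x|. \tag{24}$$

Let $M(t)=\sup_{|x|\ge t}P(X\in B(x,1))$, so that $P(X\in B(x,R))\le CM(|x|-R)$. We claim that for some $\gamma>0$,

$$M(t)\le Ch(\gamma t)\quad\text{for all large }t. \tag{25}$$

Fix $k$ with $a_k\le\frac18$. If $t$ is large and $|y|\ge t/2-1$, the set $A^{-k}B(y,1)$ is covered by a bounded number of unit balls whose centers have norm at least $t+R$. By (24),

$$P(A^nX\in B(y,1))\le C\theta^{n-k}M(t).$$

Fix $n$ so that the right side is at most $\frac12M(t)$. Write $X=\sum_{j<n}A^jY_j+A^nX'$, with $X'$ independent of the $Y_j$ and of law $\mu$. If $X\in B(x,1)$ and $|x|\ge t$, then either $|A^nX'|\ge t/2$, or $|A^jY_j|\ge t/(3n)$ for some $j<n$. In each case condition on the other terms. The first possibility contributes at most $\frac12M(t)$. In the second, $Y_j$ lies in a set of bounded volume on which $|y|\ge\gamma t$, so the contribution is at most $Ch(\gamma t)$. Thus $M(t)\le\frac12M(t)+Ch(\gamma t)$, which is (25).

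Now let $n$ be arbitrary. Choose $v$ with $|v|=1$ and $|A^nv|=a_n$, and put $x=tA^nv$. Write $X=Y+AX'$, and restrict $AX'$ to a bounded set of probability at least $\frac12$. For large $t$, (22) gives

$$P(A^nX\in B(x,1))\ge C^{-1}|\det A|^{-n}h(2t).$$

With (24) and (25), this shows that

$$h(2t)\le C(\theta|\det A|)^n\,h(\gamma a_nt/2)\quad\text{for all large }t, \tag{26}$$

where $C$ and $\gamma$ do not depend on $n$.

Take any $s>0$ with $\rho^{d+s}>\theta|\det A|$. Such $s$ exist because $\theta<1$. Put $u_n=4/(\gamma a_n)$. Since $a_n\ge\rho^n$, for a sufficiently large $n$ we have $u_n>1$ and, by (26), $h(u_nt)\le u_n^{-d-s}h(t)$ for all large $t$. Iteration and monotonicity give (23), and so $q\ge s$. It follows that $\rho^{d+q}\le\theta|\det A|$. Letting $\theta\downarrow\Lambda$ completes the evaluation.

**Theorem 2.** *Let $X_k=AX_{k-1}+Y_k$ be stationary in $R^d$, where $A$ is invertible with spectral radius $\rho<1$ and $E\log^+|Y|<\infty$. Suppose that $Y$ has a density satisfying (22), and let $q$ be the index of $P(|Y|>t)$. Then*

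$$\Lambda=\min\Big(1,\frac{\rho^{\,d+q}}{|\det A|}\Big), \tag{27}$$

*with $\rho^\infty=0$. The condition $G_2$ holds if and only if $\rho^{d+q}<|\det A|$, and the rate in $L^p$, $1<p<\infty$, is given by (2).*

Consider, for example, bivariate Student innovations with four degrees of freedom. Then $G_2$ holds for $A=\operatorname{diag}(0.9,0.6)$ and fails for $A=\operatorname{diag}(0.9,0.5)$. In both cases each coordinate by itself is an autoregression satisfying $G_2$. Informally, the ratio of the two coordinates records the age of a large shock, and in the second case a recent shock too rarely imitates an old one.

In one dimension the two tails need not be comparable. Let $A=\beta$, and let $\phi$ be monotone near $+\infty$ and near $-\infty$.

If $\beta>0$, the preceding argument applies to each half line separately. On the right, take $h(t)=\phi(t)$, $H(t)=P(Y>t)$ and $v=1$, and take the supremum in $M(t)$ over $x\ge t$. The alternatives in the proof of (25) become $\beta^nX'\ge t/2$ and $\beta^jY_j\ge t/(3n)$. The left half line is treated by reflection. Each tail thus gives a lower bound for $\Lambda$, and (20) holds on both half lines with $\theta=\beta^s$ for every positive $s$ below both indices.

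If $\beta<0$, take $h(t)=\phi(t)+\phi(-t)$. The proof of (25) used only the upper bound in (22). For (26), choose the sign $v$ so that $\phi(2tv)\ge\frac12h(2t)$. In Lemma 3 take $k=2$. For a suitable $R$ and large $|x|$,

$$P(Z_2\in B(x,R))\ge C^{-1}\{\phi(x)+\phi(x/\beta)\}\ge C^{-1}h(|x/\beta|).$$

On the other hand, (23) gives $P(\beta^nY\in B(x,1))\le C|\beta|^{ns}h(|x/\beta|)$ for $n\ge2$. So (20) holds with $\theta=|\beta|^s$.

**Theorem 3.** *Let $X_k=\beta X_{k-1}+Y_k$ be stationary, with $0<|\beta|<1$ and $E\log^+|Y|<\infty$. Suppose that $Y$ has a density that is monotone near $+\infty$ and near $-\infty$. If $\beta>0$, let $q$ be the smaller of the indices of $P(Y>t)$ and $P(Y<-t)$. If $\beta<0$, let $q$ be the index of $P(|Y|>t)$. Then $\Lambda=|\beta|^q$ and*

$$\lim_{n\to\infty}|T^n|_p^{1/n}=|\beta|^{\min(1,\,q/p)}\qquad(1<p<\infty).$$

*In particular, $G_2$ holds if and only if $q>0$.*

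This agrees with the Gaussian and stable values quoted in §2. Woodroofe's example has $q=0$, but a heavy tail is not needed for failure. Let $\psi$ be a smooth symmetric unimodal density supported on $[-1,1]$, and put

$$\phi(y)=\sum_{j\ge1}\frac{w_j}{j!}\,\psi(y/j!),\qquad w_j>0,\quad\sum w_j=1.$$

This density is smooth, positive, symmetric and unimodal. For each fixed $u\ge1$ we have $H(u\cdot j!)\sim\sum_{i>j}w_i$ as $j\to\infty$. Thus $q=0$, and $G_2$ fails for every $\beta\ne0$. By the choice of the $w_j$, the tail can be made to lie eventually below any given positive decreasing function.

Without monotonicity, even the exact order of the tail does not decide the matter. Let $Y=2^N+U$, where $P(N=k)=2^{-k}$ for $k\ge1$ and $U$ is independent and uniform on $(0,1)$. Then $P(Y>t)$ is of order $1/t$. *For $0<\beta<1$, the condition $G_2$ holds if and only if $\log\beta/\log2$ is rational.*

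Suppose that $\beta^j=2^{-i}$, and write $n=aj+j_0$ with $0\le j_0<j$. Replacing $N$ by $N-ai$ shows that for $|x|\ge4$,

$$P(\beta^nY\in B(x,1))\le2^{-ai}P(\beta^{j_0}Y\in B(x,3))\le C\beta^nP(Z_j\in B(x,3+R_0)).$$

So $\Lambda\le\beta$ by Lemma 3.

In the irrational case, fix $n$ and $R$ and put $x_k=\beta^n2^k$. Note that

$$P(X>t)\le\sum_{j\ge0}P(\beta^{j/2}Y>(1-\beta^{1/2})t)=O(1/t).$$

For $l>n$ write $X=\sum_{j<l}\beta^jY_j+\beta^lX'$, and take $\epsilon$ small. The probability that two of these terms exceed $\epsilon x_k$ is $O(x_k^{-2})$. Otherwise, for large $k$, the event $X\in B(x_k,R)$ requires one term to lie within $(l+1)\epsilon x_k$ of $x_k$. For the last term this has probability at most $C\beta^l/x_k$. For $j=n$ it requires $N=k$, and for the other $j<l$ it is impossible by irrationality. Since $l$ is arbitrary, $\limsup_k2^kP(X\in B(x_k,R))\le1$. But

$$P(\beta^nX\in B(x_k,1))\ge2^{-k}P(U+\beta X'<\beta^{-n}).$$

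Hence $\liminf_n\lambda_n(R)\ge1$ for every $R$, and $G_2$ fails.

## 7 REMARKS ON THE CENTRAL LIMIT THEOREM

Woodroofe's interest in $G_2$ was as a setting for asymptotic inference. For $g\in L^2(\mu)$ put

$$S_n(g)=n^{-1/2}\sum_{k=1}^n\{g(X_k)-Eg\}.$$

Under $G_2$, every function of mean zero lies in $(I-T)L^2$. So $S_n(g)$ has a normal limit, possibly degenerate, by the theorem of Gordin and Lifšic [7]. Bradley [4] and Häggström [9] constructed geometrically ergodic chains on countable spaces for which this conclusion fails. We show that it fails for every nonsingular sequence (1) with $\Lambda=1$, provided that $E|Y|^\delta<\infty$ for some $\delta\in(0,1]$.

We use Harris's theorem in the following form [10]. Suppose that $V\ge0$ satisfies $TV\le\gamma V+C$ with $\gamma<1$. Suppose also that for each set $\{V\le t\}$ there are $l$ and $\epsilon>0$ such that the $l$-step laws from any two of its points are at total variation distance at most $1-\epsilon$. Then the law of $X_n^x$ is within $C\gamma_1^n(1+V(x))$ of $\mu$ in total variation, for some $\gamma_1<1$.

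Here we take $V(x)=|x|^\delta$. The first hypothesis follows from (5), and it implies $EV(X)<\infty$. The second follows from (12) applied to indicators. In case (c) we use $\{X_{kj}\}_j$ as before. The strong mixing coefficients $\alpha(k)$ therefore decrease geometrically. By Ibragimov's theorem [11], for bounded $g$ the sum $S_n(g)$ is asymptotically normal with variance

$$\sigma^2(g)=\operatorname{var}g(X_0)+2\sum_{k\ge1}\operatorname{cov}(g(X_0),g(X_k)).$$

Suppose that $S_n(g)$ is bounded in probability for every $g\in L^2$. The Banach–Steinhaus theorem, for maps into the space of random variables with convergence in probability, gives a $C$ such that $P(|S_n(g)|>C\|g\|_2)\le\frac12$ for all $n$ and $g$. Hence $\sigma(g)\le2C\|g\|_2$ for bounded $g$.

Take $g$ to be the indicator of a set $F$. Its covariance at lag $k$ is at least $-\min(\mu(F)^2,\alpha(k))$, and hence at least $-\mu(F)\alpha(k)^{1/2}$. It follows that

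$$\sum_{k=1}^NP(X_0\in F,\ X_k\in F)\le N\mu(F)^2+C'\mu(F), \tag{28}$$

with $C'$ independent of $N$ and $F$.

If $G_2$ fails, $T$ has spectral radius one on the complex functions of mean zero in $L^2$. A boundary point of the spectrum is an approximate eigenvalue. So there are $z$ with $|z|=1$, and $g_i$ of mean zero and unit norm, such that $\|T^kg_i-z^kg_i\|_2\to0$ for each $k$. Put $u_i=|g_i|$. By (18), $Eu_i\to0$. Also

$$Eu_i(X_0)u_i(X_k)\ge|\langle T^kg_i,g_i\rangle|\to1,$$

and so $E\min\{u_i^2(X_0),u_i^2(X_k)\}\to1$.

As in the proof of Cheeger's inequality [16], apply (28) to $F=\{u_i^2>t\}$ and integrate over $t>0$. Since $\int_0^\infty\mu(u_i^2>t)^2\,dt\le(Eu_i)^2$, we obtain

$$\sum_{k=1}^NE\min\{u_i^2(X_0),u_i^2(X_k)\}\le N(Eu_i)^2+C'.$$

Letting $i\to\infty$ gives $N\le C'$ for every $N$, which is impossible. With Theorem 1 this proves our last result.

**Theorem 4.** *Let $\{X_k\}$ be a stationary nonsingular autoregressive sequence satisfying (5), with $E|Y|^\delta<\infty$ for some $\delta>0$. If $\Lambda<1$, then $S_n(g)$ has a normal limit, possibly degenerate, for every $g\in L^2(\mu)$. If $\Lambda=1$, there is a $g\in L^2(\mu)$ for which $S_n(g)$ is not bounded in probability.*

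The second alternative occurs for the bivariate Student autoregression of §6 with $A=\operatorname{diag}(0.9,0.5)$. It also occurs for the scalar autoregressions with smooth, light-tailed, unimodal innovations constructed there.
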